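\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\HAM}{\mathsf{HAM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wt}{\mathsf{wt}}

\title{Exponential Lower Bounds for Binary 2-query Relaxed\\ Locally Decodable Codes with Any Constant Soundness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Relaxed Locally Decodable Code (RLDC) $C\colon\bits^n\to\Sigma^m$ has a decoder that reads few symbols and recovers any requested message bit from an intact codeword with probability at least $1-\eta$. After a $\delta$ fraction of errors, it must return that bit or a rejection symbol with probability at least $\alpha$. Block, Blocki, Cheng, Grigorescu, Li, Zheng, and Zhu proved that binary $2$-query RLDCs have length $m=2^{\Omega(n)}$ when $\eta=0$ and $\delta>0$, $\alpha>1/2$ are constants.

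We prove this bound for \emph{every} constant $\alpha>0$. It holds for arbitrary binary codes, adaptive decoders, and completeness error up to $\eta=e^{-40/\alpha}$. As $\alpha\to0$, this tolerance is optimal up to the constant in the exponent: we construct binary adaptive $2$-query RLDCs of length $2^{n^{o(1)}}$ with $\eta=e^{-\Omega(1/\alpha)}$ and an absolute constant $\delta$. For non-adaptive decoders, the lower bound extends to $\eta$ as large as a small constant times $\alpha\min\{\sqrt\alpha,\delta\}$.

The main proof views the decoder as a weighted 2-SAT formula. From this formula we extract a quadratic form that either reveals the message bit or can be rounded to a corruption that fools the decoder.
\end{abstract}

\section{Introduction}

A Locally Decodable Code (LDC) \cite{KT00} encodes an $n$-bit message into $m$ symbols so that each message bit can be recovered from a few queries, even if a constant fraction of the codeword is corrupted. Binary $2$-query LDCs require $m=2^{\Omega(n)}$ \cite{KdW04}, which the Hadamard code matches. Three queries suffice for subexponential length \cite{Yek08,Efr12}, but no constant-query LDC of polynomial length over a constant alphabet is known.

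Ben-Sasson, Goldreich, Harsha, Sudan, and Vadhan \cite{BGHSV06} showed that far shorter codes exist once the decoder may reject a corrupted word. We state their notion with separate parameters for its two guarantees.

\begin{definition}\label{def:rldc}
A code $C\colon\bits^n\to\Sigma^m$ is a \emph{$(q,\delta,\alpha,\eta)$-RLDC} if there is a randomized decoder $\Dec$, making at most $q$ queries and with output in $\{0,1,\bot\}$, such that the following hold for all $x\in\bits^n$ and $i\in[n]$.
\begin{enumerate}
\item (Completeness.) $\Pr[\Dec(i,C(x))=x_i]\ge1-\eta$.
\item (Relaxed decoding.) $\Pr[\Dec(i,y)\in\{x_i,\bot\}]\ge\alpha$ for every $y$ within Hamming distance $\delta m$ of $C(x)$.
\end{enumerate}
The code is \emph{binary} if $\Sigma=\bits$ and has \emph{perfect completeness} if $\eta=0$. Its \emph{soundness error} is $1-\alpha$. Queries may depend on earlier answers unless we call the decoder \emph{non-adaptive}.
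\end{definition}

For large constant $q$, the codes of \cite{BGHSV06} have length close to linear. In contrast, answering a question of Gur and Lachish \cite{GL21}, Block et al.\ \cite{BBC26} proved that binary $(2,\delta,1/2+\varepsilon,0)$-RLDCs have length $2^{\Omega_{\delta,\varepsilon}(n)}$.

Their theorem has two restrictions on the decoder. The first is perfect completeness, and they ask whether it can be relaxed. The second is $\alpha>1/2$. For an LDC such a condition is necessary, since guessing succeeds with probability $1/2$. For an RLDC with perfect completeness, however, every constant $\alpha>0$ is meaningful, because it can be amplified by repeating the decoder. Repetition costs queries, so it does not extend the $2$-query bound to smaller $\alpha$. Grigorescu, Kumar, Manohar, and Mon \cite{GKMM25} point out this limitation.

\subsection{Our Results}

Our main theorem removes the restriction $\alpha>1/2$ and, at the same time, allows a constant completeness error.

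\begin{theorem}\label{thm:main}
Let $\delta,\alpha\in(0,1]$ and $\eta\le e^{-40/\alpha}$. If $C\colon\bits^n\to\bits^m$ is a possibly adaptive $(2,\delta,\alpha,\eta)$-RLDC, then
\[
m\ \ge\ \tfrac14\exp\big(e^{-82/\alpha}\,\delta n\big).
\]
\end{theorem}

The main theorem of \cite{BBC26} is the case $\eta=0$ and $\alpha=1/2+\varepsilon$. In that case our exponent is $\Omega(\delta n)$ with no dependence on $\varepsilon$, although its numerical constant is very small.

For fixed $\alpha<1$ and $\delta\le(1-\alpha)/2$, the order $\delta n$ of the exponent is optimal. To see this, split the message into $k=\lfloor(1-\alpha)/(2\delta)\rfloor$ blocks and apply the Hadamard code to each. The result is a $(2,\delta,\alpha,0)$-RLDC of length $k2^{\lceil n/k\rceil}$.

The proof also shows that $C$ is an LDC. Unlike the reduction of \cite{BBC26}, it keeps all $n$ message bits.

\begin{proposition}\label{prop:ldc}
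Under the hypotheses of Theorem~\ref{thm:main}, $C$ is a non-adaptive $(2,\gamma\delta/32,1/2+\gamma/64)$-LDC, where $\gamma=e^{-37/\alpha}$.
\end{proposition}

Theorem~\ref{thm:main} requires $\alpha\ge40/\ln(1/\eta)$. This logarithmic threshold is the true one, up to a constant factor.

\begin{theorem}\label{thm:tight}
There are absolute constants $\delta_0,c_0>0$ such that, for every constant $\eta\in(0,1/2]$, there is a family of binary adaptive $(2,\delta_0,c_0/\ln(1/\eta),\eta)$-RLDCs of length $2^{n^{o(1)}}$.
\end{theorem}

For small $\eta$, adaptivity is essential to Theorem~\ref{thm:tight}. Without it, the exponential bound survives a completeness error that is only polynomially small in $\alpha$.

\begin{theorem}\label{thm:nonadaptive}
There is an absolute constant $c>0$ such that, for all $\delta,\alpha\in(0,1]$ and $\eta\le c\,\alpha\min\{\sqrt\alpha,\delta\}$, every binary non-adaptive $(2,\delta,\alpha,\eta)$-RLDC has length $2^{\Omega_{\delta,\alpha}(n)}$.
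\end{theorem}

Finally, Theorem~\ref{thm:main} extends neither to three queries nor to three symbols. This follows by applying standard PCP reductions to the codes of \cite{BGHSV06}.

\begin{proposition}\label{prop:three}
For some absolute constants $\delta,\alpha>0$, there are binary $(3,\delta,\alpha,0)$-RLDCs and ternary $(2,\delta,\alpha,0)$-RLDCs, both adaptive and of length $\mathrm{poly}(n)$.
\end{proposition}

Block et al.\ ask at which query complexity the length of RLDCs drops to polynomial. For binary codes with perfect completeness, \emph{if any constant $\alpha>0$ is accepted}, Theorem~\ref{thm:main} and Proposition~\ref{prop:three} show that the answer is exactly three.

\subsection{Technical Overview}

The reduction in \cite{BBC26} produces an LDC decoder with success probability $\alpha$, which gives nothing when $\alpha\le1/2$. It also relies on codeword bits that become exactly constant when a message bit is fixed, and completeness error destroys this structure.

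We keep two ideas from earlier work. One is to overwrite a small set of positions using a codeword with the opposite message bit \cite{BBC26}. The other is to separate the few \emph{heavy} positions, which are queried often, from the \emph{light} ones \cite{KT00,GL21,GKMM25,CLM26}.

\paragraph{The Decoder as a 2-SAT Formula.}
Each leaf of a depth-two decision tree is a conjunction of two literals. Hence the probability $R(y)$ that the decoder fails to output $1$ is the weight that $y$ violates in a 2-SAT formula. Codewords with $x_i=1$ have $R\le\eta$, while all words close to a codeword with $x_i=0$ have $R\ge\alpha$.

\paragraph{Soft Propagation.}
Given a word $z$, we spread the truth values of its light positions along the implications of the formula by a damped random walk. Each literal $u$ receives a number $a(u)\in[0,1]$ that depends \emph{linearly} on these truth values. Let $Q(z)$ be a weighted sum of the products $a(u)a(\bar u)$, which measures how strongly propagation supports both a literal and its negation. Then $Q$ is a quadratic form on the light positions, and we show that $Q(z)\le R(z)$.

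\paragraph{Rounding on a Logarithmic Scale.}
Suppose that $Q(z)$ is tiny. We make a literal true when $a(u)$ exceeds a random threshold, and fill the undecided positions from a codeword with $x_i=1$. Only heavy positions change, and the result violates weight $\eta+O(1/\log(1/Q(z)))$. So $Q(C(x))\ge e^{-O(1/\alpha)}$ whenever $x_i=0$, and $Q$ distinguishes the two values of $x_i$. Thresholds on a geometric scale are familiar from region growing \cite{LR99} and from Zwick's algorithm for almost-satisfiable Horn formulas \cite{Zwi98,GZ12}. We finish with the known matrix Khintchine argument for $2$-query LDCs (see, e.g., \cite{AGKM23}).

\paragraph{Non-adaptive Decoders.}
Here every accurate test either is a parity check or is decided by nearly constant bits. If the code is short, then for some $i$ an orthogonal map nearly carries the codeword bits under $x_i=1$ to those under $x_i=0$. This is a form of the random access code bound \cite{Nay99} behind \cite{KdW04}. We round the images under this map, using a random radius as in algorithms for $0$-extension \cite{CKR04}.

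\paragraph{The Matching Construction.}
Efremenko's code \cite{Efr12} lets us write $x_i\oplus b$ as the parity of six randomly masked codeword bits. Their OR is always $1$ if $x_i\ne b$, and is $1$ with probability $31/32$ otherwise. A chain of $L+1$ implications between threshold functions checks that at most $63L/64$ out of $L$ such ORs equal $1$. A true claim $x_i=b$ fails this check with probability $e^{-\Omega(L)}$. A false claim must break one of the $L+1$ links with constant probability.

\subsection{Open Questions}

\paragraph{Dependence on the Parameters.}
Theorem~\ref{thm:tight} needs $\eta>0$. With perfect completeness, can the factor $e^{-O(1/\alpha)}$ in Theorem~\ref{thm:main} be replaced by an absolute constant? We also do not know whether the power $\alpha^{3/2}$ in Theorem~\ref{thm:nonadaptive} is optimal. Our lower bounds do not address large completeness error, such as $\eta=1/3$.

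\paragraph{The Phase Transition at Larger $\alpha$.}
The constant $\alpha$ in Proposition~\ref{prop:three} is small. We do not determine the least number of queries that allows binary codes of polynomial length with $\alpha=2/3$.

\subsection{Other Related Work}

\paragraph{RLDCs versus LDCs.}
Grigorescu et al.\ \cite{GKMM25} extend the $2$-query bound to \emph{linear} codes over any finite field. For linear codes they also reduce adaptive decoders with imperfect completeness to non-adaptive ones with perfect completeness. Cheng, Li, and Mao \cite{CLM26} convert non-adaptive, perfectly complete RLDCs into LDCs when the soundness error is below $|\Sigma|^{-q}$, which in our setting means $\alpha>3/4$. In the other direction, Gur, Minzer, Weissenberg, and Zheng \cite{GMWZ25} construct $3$-query RLDCs of length $\widetilde O(n^2)$ with $\alpha=2/3$ over a constant-size alphabet.

\paragraph{Lower Bounds for More Queries.}
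Goldberg, Gur, and Saraogi \cite{GGS26} prove $m\ge n^{1+\Omega(1/q)}$ for general binary RLDCs, allowing both adaptivity and imperfect completeness. For $q=2$ this bound is polynomial.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $\HAM$ for Hamming distance. A binary \emph{$(q,\delta,p)$-LDC} has a $q$-query decoder that outputs $x_i$ with probability at least $p$ whenever $\HAM(y,C(x))\le\delta m$. For each index $i$, we view a decoder as a distribution over decision trees. A $2$-query tree is padded to depth exactly two, and may read a position twice.

The operator, Frobenius, and trace norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. We write $\preceq$ for the positive semidefinite order. A symmetric nonnegative matrix $X$ with row sums $r$ satisfies $X\preceq\diag(r)$, since the difference is a graph Laplacian. We use the following known results.

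\begin{theorem}[Matrix Khintchine inequality {\cite[Theorem 4.1.1]{Tro15}}]\label{thm:khintchine}
For real symmetric $N\times N$ matrices $H_1,\dots,H_n$ and uniform $x\in\bits^n$,
\[
\E\Big\|\sum_i(-1)^{x_i}H_i\Big\|\le\Big(2\ln(2N)\,\Big\|\sum_iH_i^2\Big\|\Big)^{1/2}.
\]
\end{theorem}

\begin{theorem}[Powers and St\o rmer \cite{PS70}]\label{thm:ps}
Positive semidefinite matrices $X,Y$ satisfy $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1$.
\end{theorem}

\begin{theorem}[Efremenko \cite{Efr12}; see also {\cite[Sections 3 and 4.1]{IS08}}]\label{thm:efremenko}
Let $\F=\F_{512}$. There is a code $B_0\colon\F^n\to\F^{M_0}$ with $M_0=2^{n^{o(1)}}$ and the following property. For each $i$ there is a distribution on tuples $(j_1,j_2,j_3,c_1,c_2,c_3)\in[M_0]^3\times\F^3$ such that each $j_k$ is uniform, and every tuple in the support satisfies $x_i=\sum_kc_kB_0(x)_{j_k}$ for all $x$.
\end{theorem}

\begin{theorem}[Ben-Sasson et al.\ \cite{BGHSV06}]\label{thm:bghsv}
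For some constants $q_1$ and $\delta_1>0$, there are binary $(q_1,\delta_1,2/3,0)$-RLDCs of length $\mathrm{poly}(n)$.
\end{theorem}

\section{Lower Bounds for Binary 2-Query RLDCs}

We treat non-adaptive decoders first. The two subsections are independent, and the main theorem is proved in Section~\ref{sec:adaptive}.

\subsection{Non-adaptive Decoders}

In this subsection, codeword bits take values $\pm1$. Given an index $i$ and a function $f\colon\bits^n\to\{\pm1\}$, let $f^b$ be its restriction to $x_i=b$. We regard $f^b$ as an element of the real space $L^2(\bits^{n-1})$ with the uniform probability measure.

\begin{lemma}\label{lem:align}
Let $f_1,\dots,f_N\colon\bits^n\to\{\pm1\}$ with $N\le2^{n-1}$. There are an index $i$ and an orthogonal map $U$ of $L^2(\bits^{n-1})$ such that
\[
\frac1N\sum_j\|Uf_j^1-f_j^0\|^2\le\sqrt{8\ln(2N)/n}.
\]
\end{lemma}

\begin{proof}
Let $\psi_x=(f_j(x))_j/\sqrt N$, a unit vector, and let $X_{i,b}=\E[\psi_x\psi_x^{T}\mid x_i=b]$. Choose a symmetric $H_i$ with $\|H_i\|\le1$ and $\mathrm{tr}\big(H_i(X_{i,0}-X_{i,1})\big)=\|X_{i,0}-X_{i,1}\|_1$. By Theorem~\ref{thm:khintchine},
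\[
\sum_i\|X_{i,0}-X_{i,1}\|_1=2\,\E\Big[\psi_x^{T}\Big(\sum_i(-1)^{x_i}H_i\Big)\psi_x\Big]\le\sqrt{8n\ln(2N)}.
\]
Fix the index $i$ with the smallest summand. Let $F_b$ be the $N\times2^{n-1}$ matrix with rows $f_j^b/\sqrt{N2^{n-1}}$, so that $F_bF_b^T=X_{i,b}$. Polar decomposition gives $F_b=X_{i,b}^{1/2}V_b$, where $V_b$ has orthonormal rows. Choose an orthogonal $O$ with $V_1O=V_0$. Then $\|F_1O-F_0\|_F=\|X_{i,1}^{1/2}-X_{i,0}^{1/2}\|_F$. Theorem~\ref{thm:ps} now gives the lemma with $Uf=fO$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Let $c_1\in(0,1)$ be a sufficiently small absolute constant. Put $c=c_1^2$ and $\tau=c_1\min\{\sqrt\alpha,\delta\}$, so that $\eta\le c_1\alpha\tau$. The implicit constants below do not depend on $c_1$.

Suppose for contradiction that $m\le\frac14\exp(\tau^4n/32)$. Let $f_1,\dots,f_m$ be the codeword bits. Apply Lemma~\ref{lem:align} to them together with $m$ copies of the constant function $1$. Writing $g_j=Uf_j^1$, we obtain
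\[
\sum_{j=1}^m\|g_j-f_j^0\|^2+m\|U1-1\|^2\le\tau^2m.
\]
Call $j$ \emph{good} if $\|g_j-f_j^0\|^2\le\tau$. All but at most $\tau m$ positions are good, and $\|U1-1\|\le\sqrt\tau$.

Define the pseudometrics
\[
\Delta(f,f')=\min\{\Pr[f\ne f'],\Pr[f\ne-f']\},\qquad
\dist(j,k)=\Delta(f_j^0,f_k^0)+\Delta(f_j^1,f_k^1).
\]
An \emph{anchor} is a good position $j$ with $\Delta(f_j^b,1)>2\tau$ for both values of $b$.

\emph{The corrupted word.} Choose $x,x'\in\bits^{n-1}$, $r\in[0,\tau]$, and $\theta\in[0,1/2]$ uniformly and independently. Call $j$ \emph{near} if it is within $\dist$ at most $r$ of an anchor. Set
\[
y_j=\begin{cases}\mathrm{sign}(g_j(x))&\text{if $j$ is near and }|g_j(x)|>\theta,\\ f_j^1(x')&\text{otherwise.}\end{cases}
\]
We compare $y$ with the codeword $(f_j^0(x))_j$, whose $i$-th message bit is $0$.

If $j$ is an anchor, then $y_j\ne f_j^0(x)$ implies $|g_j(x)-f_j^0(x)|\ge1/2$, which has probability at most $4\tau$. Now let $j$ be good but not an anchor. For either sign $\sigma$, the numbers $\|f_j^0-\sigma\|$ and $\|f_j^1-\sigma\|=\|g_j-\sigma U1\|$ differ by at most $2\sqrt\tau$. For some $\sigma$, one of them is at most $\sqrt{8\tau}$. Hence both restrictions equal $\sigma$ except with probability $O(\tau)$. Since $y_j\ne f_j^0(x)$ implies $|g_j(x)-f_j^0(x)|\ge1/2$ or $f_j^1(x')\ne f_j^0(x)$, this event again has probability $O(\tau)$.

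The expected number of errors is therefore $O(\tau m)$, which is at most $\delta m/2$ for small $c_1$. Markov's inequality and relaxed decoding give
\begin{equation}\label{eq:na}
\Pr[\Dec(i,y)\ne1]\ge\alpha/2,
\end{equation}
where the probability includes the choice of $y$.

\emph{The decoder on this word.} Fix the coins of the decoder. It then reads two positions $j,k$ and applies a function $\phi\colon\{\pm1\}^2\to\{0,1,\bot\}$. Let $\xi=\sum_b\Pr[\phi(f_j^b,f_k^b)\ne b]$. By completeness, the average of $\xi$ over the coins is at most $2\eta$. We claim that
\begin{equation}\label{eq:test}
\Pr[\phi(y_j,y_k)\ne1]=O\big(\xi/\tau+\sqrt{\xi\tau}\big).
\end{equation}
We may assume $\xi<\tau$. Then $\phi^{-1}(0)$ and $\phi^{-1}(1)$ are both nonempty. By the triangle inequality, a position $\ell$ with $\Delta(f_\ell^b,1)\le\xi$ for some $b$ is never near.

If $\phi^{-1}(1)$ has one or three elements, then some $\phi^{-1}(b)$ is a singleton, so neither $j$ nor $k$ is ever near. If $\phi^{-1}(1)$ is defined by fixing one coordinate, then that position is never near. In these cases the relevant bits of $y$ come from $(f^1_\ell(x'))_\ell$, and the failure probability is at most $\xi$.

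In the remaining case, $\phi=1$ exactly when $y_j=\sigma y_k$, for some sign $\sigma$. Then $\phi=0$ implies $y_j=-\sigma y_k$, so $\dist(j,k)\le\xi$. Thus exactly one of $j,k$ is near with probability at most $\xi/\tau$. Also, $f_j^1(x')\ne\sigma f_k^1(x')$ with probability at most $\xi$. Outside these two events, failure requires that both positions be near and that $\theta$ or $-\theta$ lie in the closed interval between $g_j(x)$ and $\sigma g_k(x)$.

Let $h(x)$ be the length of this interval. Since $U$ is orthogonal, $\E[h^2]=\|f_j^1-\sigma f_k^1\|^2\le4\xi$. Given $x$, the interval contains $\theta$ or $-\theta$ with probability at most $2h(x)$. This probability is zero unless $h(x)\ge1/4$ or $|g_j(x)|\le3/4$. If $j$ can be near, then $\|g_j\pm f_\ell^0\|\le3\sqrt\tau$ for some anchor $\ell$ and some sign, so $\Pr[|g_j|\le3/4]\le144\tau$. By the Markov and Cauchy--Schwarz inequalities, this last type of failure has probability at most $64\xi+48\sqrt{\xi\tau}$. This proves \eqref{eq:test}.

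Averaging \eqref{eq:test} over the coins gives $\Pr[\Dec(i,y)\ne1]=O(\eta/\tau+\sqrt{\eta\tau})=O(c_1\alpha)$. For small $c_1$ this contradicts \eqref{eq:na}.
\end{proof}

\subsection{Adaptive Decoders}\label{sec:adaptive}

A \emph{literal} is a pair $u=(j,\sigma)\in[m]\times\bits$, and its negation is $\bar u=(j,1-\sigma)$. It is \emph{true} in $z\in\bits^m$ if $z_j=\sigma$. Let $\hat z\in\bits^{2m}$ be the indicator vector of the literals that are true in $z$.

Fix $i\in[n]$ and $b\in\bits$. Each decision tree of $\Dec(i,\cdot)$ has four leaves, and a leaf is reached exactly when two literals $u,v$ are both true. Start with the zero matrix $w$ indexed by literals. For every leaf whose output is not $b$, add half the probability of its tree to each of $w(u,v)$ and $w(v,u)$. Then $w$ is symmetric and nonnegative, its entries sum to at most $4$, and
\[
R(z):=\sum_{u,v}w(u,v)\hat z(u)\hat z(v)=\Pr[\Dec(i,z)\ne b].
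\]

The \emph{degree} of a position $j$ is $d_j=\sum_{\sigma,v}w((j,\sigma),v)$, and we put $d_u=d_j$ for both of its literals. Thus $\sum_jd_j\le4$ and $\sum_ud_u\le8$. Call $j$ and its literals \emph{heavy} if $d_j>4/(\delta m)$, and \emph{light} otherwise. At most $\delta m$ positions are heavy.

\begin{definition}[Soft Propagation]
Let $\Lambda$ be the diagonal $0/1$ matrix that selects the light literals. Let $P(u,v)=w(\bar u,v)/d_u$, with a zero row when $d_u=0$. For $z\in\bits^m$, define
\[
G=\sum_{t\ge0}2^{-t-1}P^t\Lambda,\qquad a=G\hat z,\qquad Q(z)=\sum_{j=1}^md_j\,a(j,0)\,a(j,1).
\]
\end{definition}

The weight $w(\bar u,v)$ penalizes violations of the implication $v\Rightarrow u$, so $P$ passes values from premises to conclusions. The rows of $P$ sum to at most $1$. Hence the series converges, the rows of $G$ sum to at most $1$, and $0\le a\le1$. Moreover,
\begin{equation}\label{eq:rec}
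a=\tfrac12\Lambda\hat z+\tfrac12Pa.
\end{equation}

We first show that no position has much influence on $Q$.

\begin{claim}\label{clm:smooth}
We have $Q(z)=\hat z^TA\hat z$ for a symmetric nonnegative matrix $A$ that does not depend on $z$. Each row of $A$ sums to at most $2/(\delta m)$, and all entries of $A$ together sum to at most $4$.
\end{claim}

\begin{proof}
Since $Q(z)=\frac12\sum_ud_ua(u)a(\bar u)$, we may take
\[
A(v,v')=\tfrac12\sum_ud_uG(u,v)G(\bar u,v').
\]
This is symmetric because $d_u=d_{\bar u}$. We have $\sum_ud_uP(u,v)=\sum_uw(\bar u,v)\le d_v$, and iterating gives $\sum_ud_uG(u,v)\le d_v\Lambda(v,v)$. As the rows of $G$ sum to at most $1$, row $v$ of $A$ sums to at most $d_v\Lambda(v,v)/2$. Both bounds follow.
\end{proof}

Next, $Q$ is small whenever the decoder is likely to output $b$.

\begin{claim}\label{clm:complete}
$Q(z)\le R(z)$ for every $z\in\bits^m$.
\end{claim}

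\begin{proof}
Let $S=\sum_{u\text{ false}}d_ua(u)$, where truth refers to $z$. Every position has one false literal and $a\le1$, so $Q(z)\le S$. For a false literal $u$, \eqref{eq:rec} gives $2d_ua(u)=\sum_vw(\bar u,v)a(v)$. Summing over the false literals, and splitting according to whether $v$ is true, we get
\[
2S=\sum_{u\text{ true}}\sum_vw(u,v)a(v)\le R(z)+\sum_{v\text{ false}}d_va(v)=R(z)+S.\qedhere
\]
\end{proof}

The key step is an approximate converse: if $Q(z)$ is small, then the heavy positions of $z$ can be rewritten to make $R$ nearly as small as possible.

\begin{lemma}\label{lem:round}
For all $z,z'\in\bits^m$ and $T>0$, there is a word $y$ with $\HAM(y,z)\le\delta m$ and
\[
R(y)\le R(z')+\frac{12}{T}+8e^{2T}Q(z).
\]
\end{lemma}

\begin{proof}
Let $a=G\hat z$. Choose $s\in[0,T]$ uniformly and put $\theta=e^{-s}/2$. Call a literal $u$ \emph{forced} if $a(u)\ge\theta$. Define $y_j$ as follows.
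\begin{itemize}
\item If exactly one literal of $j$ is forced, make that literal true.
\item If neither is forced, put $y_j=z'_j$.
\item If both are forced, call $j$ a \emph{conflict} and put $y_j=z_j$.
\end{itemize}
At a light position, the literal true in $z$ has $a(u)\ge1/2$ by \eqref{eq:rec}. It is therefore forced, and $y_j=z_j$. So $\HAM(y,z)\le\delta m$ for every $s$.

Consider the ordered pairs $(u,v)$ of literals that are both true in $y$. Every conflict $j$ contributes at least $d_j\theta^2$ to $Q(z)$. Hence the pairs that involve a conflict have total weight at most
\[
2\sum_{j\text{ conflict}}d_j\le2Q(z)/\theta^2\le8e^{2T}Q(z).
\]
In each remaining pair, neither $\bar u$ nor $\bar v$ is forced. If $u$ and $v$ are not forced either, then both are true in $z'$, and such pairs have total weight at most $R(z')$. Otherwise $a(\bar u)<\theta\le a(v)$ or $a(\bar v)<\theta\le a(u)$. By symmetry of $w$,
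\begin{equation}\label{eq:cut}
R(y)\le R(z')+8e^{2T}Q(z)+2\sum_u\sum_vw(u,v)\,\mathbf 1[a(\bar u)<\theta\le a(v)].
\end{equation}

Fix $u$. Equation \eqref{eq:rec} at the literal $\bar u$ gives
\[
\sum_vw(u,v)a(v)\le2d_ua(\bar u).
\]
If $a(\bar u)=0$, it follows that the inner sum in \eqref{eq:cut} vanishes. Otherwise, since $\ln\theta$ is uniform on an interval of length $T$ and $\ln t\le t/e$ for all $t>0$,
\[
\Pr[a(\bar u)<\theta\le a(v)]\le\frac1T\ln\max\Big\{1,\frac{a(v)}{a(\bar u)}\Big\}\le\frac{a(v)}{eT\,a(\bar u)}.
\]
So the inner sum has expectation at most $2d_u/(eT)$. The last term of \eqref{eq:cut} therefore has expectation at most $32/(eT)<12/T$, and some choice of $s$ gives the lemma.
\end{proof}

We now restore the indices and write $R_{i,b}$, $Q_{i,b}$, and $A_{i,b}$.

\begin{lemma}\label{lem:gap}
Assume the hypotheses of Theorem~\ref{thm:main}, and let $\gamma=e^{-37/\alpha}$. Then $Q_{i,b}(C(x))\le\gamma/2$ if $x_i=b$, and $Q_{i,b}(C(x))\ge\gamma$ if $x_i\ne b$.
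\end{lemma}

\begin{proof}
The first statement follows from Claim~\ref{clm:complete}, since $\eta\le e^{-3}\gamma$.

For the second, apply Lemma~\ref{lem:round} with $z=C(x)$, with $z'=C(x')$ for any $x'$ having $x'_i=b$, and with $T=16/\alpha$. Relaxed decoding gives $R_{i,b}(y)\ge\alpha$, and completeness gives $R_{i,b}(z')\le\eta$. Hence
\[
\alpha\le\eta+\tfrac34\alpha+8e^{32/\alpha}Q_{i,b}(C(x)).
\]
For $\alpha\in(0,1]$ we have $e^{-5/\alpha}\le\alpha/64$, and in particular $\eta\le\alpha/8$. It follows that $Q_{i,b}(C(x))\ge(\alpha/64)e^{-32/\alpha}\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ldc}]
To decode $x_i$ from $y$, choose $b$ uniformly. Select a pair $(u,v)$ with probability $A_{i,b}(u,v)/4$, and no pair with the remaining probability. If a pair is selected and both its literals are true in $y$, output $1-b$. Otherwise output a random bit. This takes at most two non-adaptive queries and succeeds with probability
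\[
\frac12+\frac{Q_{i,1-x_i}(y)-Q_{i,x_i}(y)}{16}.
\]
At $y=C(x)$, the numerator is at least $\gamma/2$ by Lemma~\ref{lem:gap}. By Claim~\ref{clm:smooth}, flipping one bit changes each form by at most $4/(\delta m)$. After at most $\gamma\delta m/32$ flips, the numerator is still at least $\gamma/4$.
\end{proof}

Proposition~\ref{prop:ldc} and \cite{KdW04} already give an exponential bound. We obtain the stated exponent directly.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_i=A_{i,1}$, and let $r_i$ be its vector of row sums. Define
\[
D=\frac1mI+\frac1n\sum_i\diag(r_i),\qquad H_i=D^{-1/2}A_iD^{-1/2},\qquad \psi_x=D^{1/2}\,\widehat{C(x)}.
\]
Exactly $m$ literals are true in $C(x)$, so $\|\psi_x\|^2\le1+4=5$ by Claim~\ref{clm:smooth}. By the same claim, row $v$ of the symmetric nonnegative matrix $A_i^2$ sums to at most $2r_i(v)/(\delta m)$. Hence $A_i^2\preceq\frac2{\delta m}\diag(r_i)$. Using $D^{-1}\preceq mI$, we get
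\[
\sum_iH_i^2\preceq m\,D^{-1/2}\Big(\sum_iA_i^2\Big)D^{-1/2}\preceq\frac{2n}{\delta}I.
\]
We have $Q_{i,1}(C(x))=\psi_x^TH_i\psi_x$. For uniform $x$, Lemma~\ref{lem:gap} and Theorem~\ref{thm:khintchine} therefore give
\[
\frac{\gamma n}4\le\E\sum_i(-1)^{x_i}Q_{i,1}(C(x))\le5\,\E\Big\|\sum_i(-1)^{x_i}H_i\Big\|\le10\sqrt{\frac{n\ln(4m)}{\delta}}.
\]
We conclude that $\ln(4m)\ge\gamma^2\delta n/1600\ge e^{-82/\alpha}\delta n$.
\end{proof}

\section{Matching Constructions}

\subsection{From Implications to RLDCs}

Fix an alphabet $\Sigma\supseteq\bits$. A \emph{statement} asserts that one variable equals one given symbol. An implication $u\Rightarrow v$ between statements is \emph{violated} if $u$ is true and $v$ is false.

\begin{definition}[Implication Systems]\label{def:system}
A \emph{$(\rho,\nu,\eta)$-system} of size $S$ for a map $E\colon\bits^n\to\bits^N$ specifies, for each $(i,b)\in[n]\times\bits$, a distribution on implications over $N$ base variables and at most $S$ auxiliary variables. It must satisfy the following for every $x$.
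\begin{enumerate}
\item If $x_i=b$ and the base variables equal $E(x)$, then some auxiliary assignment makes the probability of a violation at most $\eta$.
\item If $x_i\ne b$ and the base variables are within distance $\rho N$ of $E(x)$, then every auxiliary assignment makes the probability of a violation at least $\nu$.
\end{enumerate}
\end{definition}

The next construction uses the layout of \cite{BGHSV06}: a repeated encoding, followed by the message and a proof for each message bit. Additional witness bits let us both test and decode with two queries.

\begin{lemma}\label{lem:compile}
A $(\rho,\nu,\eta)$-system of size $S$ yields an adaptive $(2,\rho/4,\nu/8,\eta)$-RLDC over $\Sigma$ of length $O(|\Sigma|\,n\,(N+S))$.
\end{lemma}

\begin{proof}
The \emph{tail} of the codeword contains $x$ and an auxiliary assignment for each $(i,b)$. This assignment is the one from item 1 if $x_i=b$, and is arbitrary otherwise. For every premise $u$, the tail also contains a bit $W_{i,b,u}$ that equals $1$ exactly when $x_i=b$ and $u$ is true. The \emph{head} consists of the fewest copies of $E(x)$ that together are at least as long as the tail. The length bound follows.

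On input $i$, the decoder picks a uniform copy in the head to serve as the base variables. It picks a uniform $b$ and an implication $u\Rightarrow v$ from the distribution for $(i,b)$. It then runs one of two tests, each with probability $1/2$.
\begin{itemize}
\item[(A)] Read the variable of $u$. If $u$ is false, read and output the stored $x_i$. If $u$ is true, read $W_{i,b,u}$, and output $b$ if it is $1$ and $1-b$ otherwise.
\item[(B)] Read $W_{i,b,u}$. If it is not $1$, read and output the stored $x_i$. If it is $1$, read the variable of $v$, and output $b$ if $v$ is true and $\bot$ otherwise.
\end{itemize}
If the stored $x_i$ is read and is not a bit, the output is $\bot$.

On a codeword, (A) is always correct, and (B) fails only if $x_i=b$ and the implication is violated. So the completeness error is at most $\eta$.

Now suppose that at most a $\rho/4$ fraction of the codeword is corrupted. Then at most a $\rho/2$ fraction of the head is corrupted, so at least half of the copies have at most $\rho N$ errors. Thus, with probability at least $\nu/4$, we have $b\ne x_i$ and the chosen implication is violated. In that event, (B) outputs $\bot$ if the received witness bit is $1$, and (A) outputs $1-b=x_i$ if it is not. So the output lies in $\{x_i,\bot\}$ with probability at least $\nu/8$.
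\end{proof}

\subsection{Binary 2-Query RLDCs of Subexponential Length}

\paragraph{Shares and Bundles.}
Take $B_0$ from Theorem~\ref{thm:efremenko}, and an $\F_2$-linear map $\pi\colon\F\to\F_2$ with $\pi(1)=1$. For $x\in\bits^n$, define a binary code of length $M=512M_0$ by $B(x)_{(j,c)}=\pi(cB_0(x)_j)$. Split each decoding coefficient as $c_k=c'_k+c''_k$, with $c'_k$ uniform and independent. For each $i$, this gives a random tuple of six positions of $B$, each uniform on its own, whose bits have parity $x_i$.

A \emph{share} is a pair $(j,\sigma)\in\cS:=[M]\times\bits$. Its \emph{value} on $x$ is $B(x)_j\oplus\sigma$, so exactly half of the shares have value $1$. For a list $s$ of shares, let $\wt(s)$ be the number of its entries that have value $1$. A \emph{bundle} is an element $\beta\in\cS^6$, and $\beta(x)$ denotes the OR of its six values.

Let $\mu=\mu_{i,b}$ be the following distribution on bundles. Draw six positions for $i$ as above, and attach six mask bits that are uniform subject to having parity $b$. Given the positions, the six values are uniform subject to having parity $x_i\oplus b$. In particular, $\E[\beta(x)]=31/32$ when $x_i=b$.

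\begin{claim}\label{clm:mark}
Suppose that $x_i\ne b$. There is a distribution $\mu^*$ on pairs $(\beta,k)\in\cS^6\times[6]$ such that $\beta$ has law $\mu$ and the $k$-th share of $\beta$ is uniform among the shares of value $1$.
\end{claim}

\begin{proof}
Draw $\beta\sim\mu$. Its values have odd parity, so we can choose $k$ uniformly among the entries of value $1$. The values are independent of the six positions, and hence so is $k$. The $k$-th position is therefore uniform in $[M]$, and each position has exactly one share of value $1$.
\end{proof}

\paragraph{The System.}
Put $t=\lceil32\ln(1/\eta)\rceil$, $L=64t$, and $K=L^2+L$. The word $E(x)$ has length $N=2|\cS|^K$. For each $s\in\cS^K$, it contains the two bits
\[
Y_s=\mathbf 1[\wt(s)\ge K/2],\qquad Z_s=\mathbf 1[\wt(s_1,\dots,s_{K-L})\ge K/2-63t].
\]

Fix $(i,b)$. For $0\le\ell\le L$, a \emph{state of level $\ell$} is a tuple $v=(s;\beta_1,\dots,\beta_\ell)$ consisting of a list $s\in\cS^{K-\ell}$ and $\ell$ bundles. In a \emph{random} state, $s$ is uniform and the bundles are independent samples from $\mu$. Each state has a binary variable $X_v$. At level $0$ this is the base variable $Y_s$, and at higher levels it is auxiliary. To sample an implication, choose a type $\ell\in[L+1]$ uniformly and proceed as follows.
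\begin{itemize}
\item If $\ell\le L$, draw a random state $v$ of level $\ell$, and uniform $k\in[6]$ and $p\in[K-\ell+1]$. Obtain $v^-$ from $v$ by deleting $\beta_\ell$ and inserting its $k$-th share into $s$ at place $p$. Output $(X_{v^-}=1)\Rightarrow(X_v=1)$.
\item If $\ell=L+1$, draw a random state $v=(s;\beta_1,\dots,\beta_L)$ and a uniform $s'\in\cS^L$. Output $(X_v=1)\Rightarrow(Z_{ss'}=1)$, where $ss'$ is the concatenation.
\end{itemize}

\begin{lemma}\label{lem:system}
For an absolute constant $\Gamma$, this is a $\big(\frac1{4\Gamma},\frac1{2\Gamma(L+1)},\eta\big)$-system for $E$.
\end{lemma}

\begin{proof}
Suppose first that $x_i=b$. Assign
\[
X_v=\mathbf 1\big[\wt(s)+\beta_1(x)+\dots+\beta_\ell(x)\ge K/2\big],
\]
which agrees with $Y_s$ at level $0$. The value of a bundle is at least that of each of its shares, so all implications of type at most $L$ hold. An implication of type $L+1$ is violated only if $\beta_1(x)+\dots+\beta_L(x)>63t$. This sum has mean $62t$. By Hoeffding's inequality, the probability of a violation is at most $e^{-2t^2/L}=e^{-t/32}\le\eta$.

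Now suppose that $x_i\ne b$. We construct a random chain of implications from a bit of $E(x)$ equal to $1$ to a bit equal to $0$.

\emph{The chain.} Choose $h$ uniformly from $\{K/2,\dots,K/2+t-1\}$, and let $v_0$ be a uniform list in $\cS^K$ of weight $h$. For $\ell=1,\dots,L$, obtain $v_\ell$ from $v_{\ell-1}$ in three steps.
\begin{enumerate}
\item Choose a uniform place $p$ among those in the list that hold a share of value $1$, and remove that share.
\item Draw $(\beta_\ell,k)$ from $\mu^*$, conditioned on the $k$-th share of $\beta_\ell$ being the removed share.
\item Append $\beta_\ell$ to the bundles.
\end{enumerate}
The triple $(v_\ell,k,p)$ describes an implication of type $\ell$ with $v_\ell^-=v_{\ell-1}$. Finally, draw a uniform $s'\in\cS^L$, so that $(v_L,s')$ describes an implication of type $L+1$. In $E(x)$, the chain starts at a bit $Y$ equal to $1$, since $h\ge K/2$. It ends at a bit $Z$ equal to $0$, since $h-L<K/2-63t$.

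\emph{The distribution of each link.} Removing a share is a bijection between lists of length $K'$ and weight $h'$ with one marked entry of value $1$, and triples consisting of a list of length $K'-1$ and weight $h'-1$, a place in $[K']$, and a share of value $1$. By this bijection, Claim~\ref{clm:mark}, and induction on $\ell$, the following objects are independent given $h$:
\begin{itemize}
\item the list of $v_\ell$, which is uniform among lists of length $K-\ell$ and weight $h-\ell$;
\item the place $p$ of step $\ell$, which is uniform in $[K-\ell+1]$;
\item the bundles $\beta_1,\dots,\beta_{\ell-1}$, each with law $\mu$, and the pair $(\beta_\ell,k)$, with law $\mu^*$.
\end{itemize}
For $0\le\ell\le L$ we have $L^2\le K-\ell\le2L^2$ and $|h-\ell-(K-\ell)/2|\le L/2$. So $h-\ell$ is within one standard deviation of the mean of $\mathrm{Bin}(K-\ell,1/2)$. By Stirling's formula, a uniform list has this weight with probability at least $c_2/L$, for an absolute constant $c_2>0$.

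After averaging over the $t$ values of $h$, each list therefore occurs in $v_\ell$ with at most $L/(c_2t)=64/c_2$ times its uniform probability. Also, $\mu^*(\beta,k)\le\mu(\beta)$, which is six times the probability of $(\beta,k)$ when $k$ is uniform and independent of $\beta$. Put $\Gamma=384/c_2$. Then the law of the $\ell$-th link is pointwise at most $\Gamma$ times the law of an implication of type $\ell$. Likewise, the index of each endpoint takes any given value with probability at most $\Gamma/|\cS|^K$.

\emph{Some link is violated.} Fix any auxiliary assignment, and any base assignment that differs from $E(x)$ in at most $N/(4\Gamma)$ places. The probability that an endpoint of the chain is among these places is at most
\[
\frac{\Gamma}{|\cS|^K}\cdot\frac{N}{4\Gamma}=\frac12.
\]
Otherwise the chain starts at $1$ and ends at $0$, so one of its links is violated. If $\nu_\ell$ denotes the violation probability for type $\ell$, a union bound gives $\Gamma\sum_\ell\nu_\ell\ge1/2$. Averaging over the $L+1$ types completes the proof.
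\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Combine Lemmas~\ref{lem:compile} and~\ref{lem:system}. The decoding radius is $\delta_0=1/(16\Gamma)$, and
\[
\alpha=\frac1{16\Gamma(L+1)}=\Omega\big(1/\ln(1/\eta)\big).
\]
The system has size at most $L(2M)^{K+5L}$. So the code has length $n(2M)^{O(L^2)}$, which is $2^{n^{o(1)}}$ for constant $\eta$.
\end{proof}

\subsection{Three Symbols or Three Queries}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $E$ be the code of Theorem~\ref{thm:bghsv}, of length $N$. For each $i$, sample $O(N)$ decision trees of its decoder. By Hoeffding's inequality and a union bound over all $2^N$ words, some sample approximates every output probability on every word to within $1/6$. Fix such a sample. If $x_i=b$, all of its trees output $b$ on $E(x)$. If $x_i\ne b$, at most half of them output $b$ on any word within distance $\delta_1N$ of $E(x)$.

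The condition that a given tree outputs $b$ depends on a constant number of bits. Express it as the satisfiability of a 3-CNF with its own auxiliary variables. By repeating literals and clauses, we may assume that each such formula has exactly $\kappa$ clauses of exactly three literals, where $\kappa$ is a constant. When $x_i=b$, all clauses for $(i,b)$ can be satisfied with base assignment $E(x)$. When $x_i\ne b$, any assignment whose base part is within distance $\delta_1N$ of $E(x)$ violates at least a $1/(2\kappa)$ fraction of them.

\emph{Three symbols.} For each clause $v_1\vee v_2\vee v_3$, add a ternary variable $\omega$ that points to a true literal, together with the implications $(\omega=k-1)\Rightarrow v_k$ for $k\in[3]$. A violated clause violates one of its three implications. Giving a Boolean variable the symbol $2$ makes both of its literals false. Replacing that symbol by $0$ increases neither the number of violated clauses nor the distance to $E(x)$. So the uniform distribution on these implications is a $(\delta_1,1/(6\kappa),0)$-system of size $O(N)$, and Lemma~\ref{lem:compile} applies.

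\emph{Three queries.} Write each clause as $(\bar v_1\wedge\bar v_2)\Rightarrow v_3$, and use the binary construction of Lemma~\ref{lem:compile} with one witness bit per clause. Test (A) now spends two queries on the premise, for a total of three. The analysis is unchanged, with $\rho=\delta_1$ and $\nu=1/(2\kappa)$.

Both codes have length $O(nN)=\mathrm{poly}(n)$.
\end{proof}

\end{document}
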